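\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{framed}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Online Prediction of Linear Dynamical Systems\\ in Polylogarithmic Time per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm that predicts an arbitrary bounded sequence nearly as well as the best linear dynamical system of order $s$ in hindsight, while spending time polylogarithmic in $T$ on each of the $T$ rounds. The competing systems may have any complex eigenvalues in the closed unit disc, so their memory can be as long as the horizon. With $m$ inputs and $p$ outputs, the square-loss regret is $\tilde O(s(m+p))$ with high probability on every sequence fixed in advance, and every round takes $\tilde O(s^4(m+p)^3)$ operations. The regret is optimal up to logarithmic factors when $p=O(m)$. This removes the bottleneck, pointed out in \cite{HLSZZ18}, of updating polynomially many candidate phases in every round. The algorithm scores all phases at once with the fast Fourier transform, block by block, and runs regressions only at a few sampled phases. A causal partition of unity in the frequency domain shows that stacking such learners reduces the excess loss geometrically. The same guarantees hold against steady-state Kalman filters and ARMA predictors that have no stability margin.
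\end{abstract}

\section{Introduction}

This paper studies online prediction against linear dynamical systems. In round $t$ a learner sees an input $u_t\in\R^m$ and announces a forecast $\hat y_t\in\R^p$. It then sees the output $y_t$ and pays $\|y_t-\hat y_t\|^2$. No model is assumed for the data. The \emph{regret} of the learner is its total loss minus that of the best system with an $s$-dimensional hidden state, chosen after all $T$ rounds are known. Section~\ref{sec:setup} gives the formal statement.

The difficult systems have eigenvalues on or near the unit circle, at unknown phases. Two phases that differ by much more than $1/T$ behave differently over the horizon, so each eigenvalue has about $T$ candidate phases. Exponential weights over a net of systems has small regret, but its running time is exponential in $s$. Even for one conjugate pair of eigenvalues, it updates $\Omega(T)$ candidates per round. A small fixed set of filters cannot replace these candidates, since $\Omega(T)$ filters are needed to approximate the class linearly \cite{SLIP20}. Hazan, Lee, Singh, Zhang and Zhang \cite{HLSZZ18} place the phases on a grid of polynomial size inside a convex relaxation. They identify this grid as the computational bottleneck of their method, and they point to heuristics for avoiding it.

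Can a learner have polylogarithmic regret against all such systems and also do only polylogarithmic work per round? We show that it can. The proof rests on two facts. First, if a forecast is much worse than some system of order $s$, then a filter tuned to a \emph{single} frequency recovers a noticeable share of the difference. Second, a frequency that is profitable over the whole horizon is profitable in many separate blocks of some common length. It therefore suffices to score the frequencies after each block, which the fast Fourier transform (FFT) does cheaply, and to try one sampled frequency in a later block.

\subsection{Relation to existing work}

Spectral filtering \cite{HSZ17} gives regret $\tilde O(\sqrt T)$ against systems with a symmetric transition matrix. The closest work to ours is its extension \cite{HLSZZ18} to diagonalizable systems, from which we take the idea of modulating a fixed filter bank by a grid of phases. The bound there is $\tilde O(\sqrt T)$ plus a multiple of the total noise energy, and each round takes time polynomial in $T$. For stochastic data, \cite{SLIP20} obtains polylogarithmic regret against the Kalman filter when its closed-loop matrix is diagonalizable with real eigenvalues. Regression on a finite window of the past \cite{AHMS13,KMTM19,GLSZZ20,TP20} allows complex eigenvalues, but the window must grow with the memory of the competing predictor. Fast online convolution \cite{FutureFill} speeds up each fixed filter, but does not reduce the number of filters.

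More recently, \cite{MH26} and \cite{RAH26} bound the prediction error polylogarithmically on data generated by a system. The first restricts the phases. The second depends on a complexity parameter of the spectrum. These bounds need not grow with the order, so they are not comparable with ours. Pai and Zheng \cite{PZ26} obtain logarithmic regret for growing outputs under nonstochastic disturbances, and they also single out unknown complex eigenvalues as an obstacle. We know of no published algorithm with polylogarithmic regret and polylogarithmic time per round against our class, even for $s=2$.

Several of our tools are standard. Stacking online learners is online gradient boosting \cite{BHKL15}. The passage from a stable decomposition to geometric convergence comes from subspace correction methods \cite{Xu92,GO12}. Each layer uses Hedge \cite{FS97}, the forecaster of Vovk, Azoury and Warmuth \cite{Vovk01,AW01}, and dyadic restarts as in \cite{DGS15}. We compute Gram matrices from a displacement equation \cite{KKM79}. Analytic partitions of unity go back to Bourgain \cite{Bourgain84}. The Poisson sum that we use to measure the local smoothness of a rational function appears in Bernstein-type inequalities \cite{BE96}. We prove the versions that we need.

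\subsection{Organization of the paper}

Section~\ref{sec:back} defines the competing systems and the filter banks, and shows how to score every frequency at once. Section~\ref{sec:partition} describes the partition of unity. Section~\ref{sec:setup} contains the main theorem and the algorithm. Section~\ref{sec:conseq} treats predictors with feedback and gives a lower bound. The remaining proofs are in the Appendix.

\subsection{Notation}

Matrices are bold, $\dagger$ is the conjugate transpose and $\otimes$ is the Kronecker product. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For sequences, $\|f\|^2=\sum_t\|f_t\|^2$. A function $f$ on the unit circle has Fourier coefficients $f[\tau]=\frac1{2\pi}\int_0^{2\pi}f(e^{\ii\theta})e^{-\ii\tau\theta}\,d\theta$.

Rounds are numbered $0,\dots,T-1$, where $T\ge2$. For a power of two $K<2T$, the \emph{$K$-blocks} are obtained by cutting the rounds into consecutive groups of $K$, the last of which may be shorter. We write $\Omega_K=\{2\pi a/K:0\le a<K\}$.

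Given an order $s\ge1$, a size bound $M\ge1$ and a failure probability $\delta\in(0,1)$, let $N$ be the least power of two with
\[
N\ge c_0\ln(MTsmp/\delta),\qquad\text{and put}\qquad \eps=e^{-N},\quad \rho=e^{-1/T},\quad q=m+p+1 .
\]
Here $c_0$ is a sufficiently large absolute constant. Constants hidden in $O(\cdot)$ are absolute and do not depend on $c_0$, and $\tilde O(\cdot)$ also hides a fixed power of $N$. A quantity is \emph{negligible} if it is at most $\eps$ times a fixed polynomial in $M,T,s,m,p,N$. Taking $c_0$ large makes such a quantity smaller than any prescribed constant. An \emph{operation} is an exact arithmetic operation, a comparison, an evaluation of an elementary function, or a uniform random draw.

\section{Linear systems and modulated filter banks}
\label{sec:back}

\subsection{Marginally stable systems}

A system of order $s$ is given by real matrices $\M A,\M B,\M C,\M D$ with $\M A\in\R^{s\times s}$. It maps inputs to outputs by
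\[
h_0=0,\qquad h_{t+1}=\M Ah_t+\M Bu_t,\qquad y^*_t=\M Ch_t+\M Du_t .
\]
Its impulse response is $\M G_0=\M D$ and $\M G_\tau=\M C\M A^{\tau-1}\M B$ for $\tau\ge1$. Its transfer function $\M G(z)=\sum_\tau\M G_\tau z^\tau$ is a matrix polynomial of degree at most $s$ divided by $\det(\M I-z\M A)$.

\begin{definition}[Comparator class]
The \emph{size} of a system is $\sum_{\tau\ge0}\rho^\tau\|\M G_\tau\|$. The class $\cL(s,M)$ consists of all systems of order $s$ and size at most $M$ whose eigenvalues lie in the closed unit disc.
\end{definition}

Only $\ln M$ enters our bounds. For example, if $\|\M A^\tau\|\le\kappa(1+\tau)^b$ for all $\tau$ and $\M B,\M C,\M D$ have norm at most $\kappa$, one can take $\ln M=O(\ln\kappa+(b+1)\ln((b+1)T))$. We do not assume diagonalizability, observability or a spectral gap. A nonzero initial state can be modelled by one more input coordinate that carries an impulse at $t=0$.

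\subsection{Modulated filter banks}

Fix a window length $W$ and a degree bound $n$, and let $n'=\min(n,W)$. Apply Gram--Schmidt in $\ell_2(\{0,\dots,W-1\})$ to the functions $\tau^a\rho^{-\tau}$, $a=0,\dots,n'-1$. Collect the resulting functions in a vector $w(\tau)\in\R^{n'}$, which is defined for every integer $\tau$. Then $w(\tau+1)=\M Z_0w(\tau)$ for a lower triangular matrix $\M Z_0$ whose diagonal entries all equal $\rho^{-1}$. Put $\M Z=\M Z_0\otimes\M I_q$.

Let $\cB$ be a $K$-block with $K\ge W$. Let $x_t\in\R^q$ be a signal that vanishes outside $\cB$, and let $r_t\in\R^p$ be a target. The features at frequency $\omega\in\Omega_K$ are
\begin{equation}\label{eq:features}
\phi_t=\sum_{\tau=0}^{W-1}e^{-\ii\omega\tau}\,w(\tau)\otimes x_{t-\tau}.
\end{equation}
As $\M\Theta$ ranges over $\Cx^{p\times n'q}$, the sequences $\M\Theta\phi_t$ are exactly the convolutions
\begin{equation}\label{eq:span}
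\sum_{\tau=0}^{W-1}\M\Psi(\tau)x_{t-\tau},\qquad \M\Psi(\tau)=\rho^{-\tau}e^{-\ii\omega\tau}\M P(\tau),
\end{equation}
where $\M P$ is a matrix polynomial of degree less than $n$. By orthonormality, $\|\M\Theta\|^2=\sum_{\tau<W}\|\M\Psi(\tau)\|^2$. The features obey the recursion
\begin{equation}\label{eq:recursion}
\phi_t=e^{-\ii\omega}\M Z\phi_{t-1}+\xi_t,\qquad \xi_t=w(0)\otimes x_t-e^{-\ii\omega W}w(W)\otimes x_{t-W}.
\end{equation}

\begin{definition}[Gain and score]
The \emph{gain} on $\cB$ of a sequence $f_t\in\Cx^p$ is $\Gamma_\cB(f)=\sum_{t\in\cB}(\|r_t\|^2-\|r_t-f_t\|^2)$. We omit the subscript when the sum is over all rounds. The \emph{score} of $\omega$ on $\cB$ is
\begin{equation}\label{eq:score}
E_\cB(W,n,\omega)=\max_{\M\Theta}\big\{\Gamma_\cB(\M\Theta\phi)-\eps\|\M\Theta\|^2\big\}=\Tr\big(\M S(\eps\M I+\M\Sigma)^{-1}\M S^\dagger\big),
\end{equation}
where $\M S=\sum_{t\in\cB}r_t\phi_t^\dagger$ and $\M\Sigma=\sum_{t\in\cB}\phi_t\phi_t^\dagger$.
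\end{definition}

\subsection{Scoring all frequencies at once}

Writing down $\phi_t$ for every round and every frequency would take $\Omega(K^2)$ operations. We can avoid doing so. For any scalar sequence $\sigma_t$,
\begin{equation}\label{eq:tube}
\sum_{t\in\cB}\sigma_t\phi_t=\sum_{\tau=0}^{W-1}e^{-\ii\omega\tau}\Big(w(\tau)\otimes\sum_{t\in\cB}\sigma_tx_{t-\tau}\Big).
\end{equation}
The inner sums are cross-correlations that do not involve $\omega$, and the outer sum is a discrete Fourier transform. Let $t_1$ be the last round of $\cB$. Take for $\sigma$ each coordinate of $r_t$, of $x_t$ and of $x_{t-W}$, and also the indicator of $t=t_1$. Then $O(nq^2)$ FFTs of length $O(K)$ determine $\M S$, $\phi_{t_1}$ and $\M X=\sum_{t\in\cB}\phi_t\xi_t^\dagger$ for all $\omega\in\Omega_K$. The matrix $\M Y=\sum_{t\in\cB}\xi_t\xi_t^\dagger$ is assembled from the sums of $x_tx_t^\top$, $x_tx_{t-W}^\top$ and $x_{t-W}x_{t-W}^\top$, which are computed once.

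It remains to find $\M\Sigma$. By \eqref{eq:recursion}, $e^{-\ii\omega}\M Z\phi_{t-1}=\phi_t-\xi_t$, and the features vanish before the block starts. Summing the outer products of both sides over $\cB$ gives
\begin{equation}\label{eq:stein}
\M\Sigma-\M Z\M\Sigma\M Z^\top=\M X+\M X^\dagger-\M Y-\M Z\phi_{t_1}\phi_{t_1}^\dagger\M Z^\top .
\end{equation}
Since $\M Z$ is lower triangular, the columns of $\M\Sigma$ can be found from left to right. Each solves a triangular system with matrix $\M I-\rho^{-1}\M Z$, whose diagonal entries are $1-\rho^{-2}\neq0$. Assembling and solving \eqref{eq:stein} and evaluating \eqref{eq:score} take $O((nq)^3)$ operations per frequency. We have shown the following.

\begin{lemma}\label{lem:fft}
For $K\ge2$, Algorithm~\ref{alg:score} computes $E_\cB(W,n,\omega)$ for all $\omega\in\Omega_K$ in $O((nq)^3K\log K)$ operations.
\end{lemma}

\begin{algorithm}[t]
\caption{Scores of a block}
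\label{alg:score}
\begin{algorithmic}
\STATE \textbf{input:} $W$, $n$, and the sequences $x,r$ on a $K$-block $\cB$
\STATE Compute the cross-correlations in \eqref{eq:tube} by FFT
\STATE Store the bracketed vectors of \eqref{eq:tube} in an $n'q\times(p+2q+1)\times K$ array, with zeros at lags $\tau\ge W$
\STATE Apply the FFT along the lag index
\FOR{each slice $\omega\in\Omega_K$}
\STATE Form $\M S,\M X,\M Y,\phi_{t_1}$, solve \eqref{eq:stein}, and output \eqref{eq:score}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Causal partitions of unity}
\label{sec:partition}

Consider the difference between the output of a comparator and a forecast that we already have. We want to split it into a few parts, each computed by one filter bank, without greatly increasing the total energy. Ideal band-pass filters preserve energy, but they look into the future. Partial fractions are causal, but their terms can be very large and cancel. We need filters that are both bounded and causal.

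Let $\lambda_1,\dots,\lambda_s$ be complex numbers of modulus at most $\rho$. The function
\begin{equation}\label{eq:H}
H(z)=\sum_{l=1}^s\frac{1+\lambda_lz}{1-\lambda_lz},\qquad \re H(z)=\sum_{l=1}^s\frac{1-|\lambda_lz|^2}{|1-\lambda_lz|^2},
\end{equation}
has positive real part in the unit disc and is large near the poles $1/\lambda_l$. We compose it with the analytic switch
\begin{equation}\label{eq:Xi}
\Xi(\zeta)=\frac1{Z}\int_0^\zeta e^{-\sqrt\xi-1/\sqrt\xi}\,\frac{d\xi}{\xi},\qquad\re\zeta>0,
\end{equation}
where the path is a line segment and $Z$ is the same integral over $(0,\infty)$. The switch is bounded, tiny for small $\zeta$, and almost $1$ for large $\zeta$. Differences of such compositions select the frequencies at which a transfer function with these poles varies on a given scale. This leads to the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:partition}
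There are bounded functions $\chi_1,\dots,\chi_k$ on the unit circle, positive integers $\nu_i$, and powers of two $L_i$ with the following properties.
\begin{enumerate}
\item[(a)] Almost everywhere, $|1-\sum_i\chi_i|\le(N+2)\eps$ and $\sum_i|\chi_i|^2=O(N)$.
\item[(b)] $\chi_i$ vanishes outside an arc of length $4\pi N\nu_i/L_i$. Moreover $\nu_i=O(sN^4)$ and $\sum_i\nu_i=O(sN^5)$.
\item[(c)] Let $\M F(z)=\M P(z)/\prod_l(1-\lambda_lz)$, where $\M P$ is a matrix polynomial of degree at most $s$, and suppose that $\|\M F\|\le M'$ on the circle. Then $\|(\chi_i\M F)[\tau]\|=O(\eps M')$ for all $\tau<0$ and all $\tau\ge L_i$.
\end{enumerate}
\end{lemma}

Thus $\chi_i\M F$ is essentially a causal filter of length $L_i$, and the product of its length and its bandwidth is $O(N\nu_i)$. These products add up to $\tilde O(s)$. The partition is used only in the analysis.

\section{Online prediction: Problem set-up and main result}
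\label{sec:setup}

The protocol is shown in the box. The data are arbitrary, but they are fixed independently of the learner's random choices.

\begin{framed}
\begin{center}\texttt{Online Prediction of Linear Dynamical Systems}\end{center}
\noindent\textbf{parameters:} $T$, $s$, $M$, $m$, $p$, $\delta$\\
the adversary fixes $(u_t,y_t)_{0\le t<T}$ with $\|u_t\|\le1$ and $\|y_t\|\le1$\\
\textbf{for} $t=0,1,\dots,T-1$\\
\hspace*{1cm}the learner receives $u_t$ and announces $\hat y_t$\\
\hspace*{1cm}the learner receives $y_t$ and pays $\|y_t-\hat y_t\|^2$\\
\textbf{end for}
\end{framed}

\noindent With $y^*$ denoting the output of a system on the inputs $u$, we define
\[
\mathrm{Regret}=\|y-\hat y\|^2-\inf_{\cL(s,M)}\|y-y^*\|^2 .
\]

\begin{theorem}[Main result]\label{thm:main}
For every data sequence, with probability at least $1-\delta$, the algorithm of Section~\ref{sec:stack} satisfies
\[
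\mathrm{Regret}=O\big(s(m+p)N^{10}\big).
\]
After a data-independent set-up of $\tilde O(s^2T)$ operations, it uses $\tilde O(s^4(m+p)^3)$ operations in every round.
\end{theorem}

\emph{\textbf{Proof outline}}: The algorithm is a stack of identical layers, each of which corrects the forecast of the layer below. Call a correction simple if, for each block length, one filter bank reproduces it on all blocks of that length. Lemma~\ref{lem:layer} shows that a layer earns a $1/N$ share of the gain of any simple correction, less a price proportional to the dimension of the bank. Lemma~\ref{lem:decomp} uses the partition of unity to find $\tilde O(s)$ simple corrections whose gains add up to an $\Omega(1/N)$ share of the current excess loss. Their prices add up to $\tilde O(sq)$. Hence the excess loss decreases geometrically until it reaches $\tilde O(sq)$. The running time follows from Lemma~\ref{lem:fft}. All details are in the Appendix.

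\subsection{One layer}
\label{sec:layer}

We use two standard forecasters. The first, \textsc{Mix}, is given several forecasts in the real unit ball and prior weights $\pi_j$. It outputs their average with weights proportional to $\pi_j\exp(-\frac18\cdot\text{past loss of }j)$. The square loss is $\frac18$-exp-concave on the unit ball, so for every $j$ \cite[Section~3.3]{CBL06},
\begin{equation}\label{eq:mix}
\text{loss of \textsc{Mix}}\le\text{loss of }j+8\ln(1/\pi_j).
\end{equation}
The second is ridge regression in the form of \cite{Vovk01,AW01}. Within a block that starts at $t_0$, it predicts
\begin{equation}\label{eq:vaw}
\hat r_t=\M S_{t-1}\M V_t^{-1}\phi_t,\qquad \M S_t=\sum_{t'=t_0}^{t}r_{t'}\phi_{t'}^\dagger,\qquad \M V_t=\eps\M I+\sum_{t'=t_0}^{t}\phi_{t'}\phi_{t'}^\dagger .
\end{equation}

In round $t$ a layer receives $u_t$ and an incoming forecast $v_t$ in the unit ball of $\R^p$. On a block that starts at $t_0$, its target and signal are
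\[
r_t=y_t-v_t,\qquad x_t=\big(u_t,\ v_t,\ 1\{t=t_0\}\big)\in\R^q,
\]
with $x_t=0$ outside the block. The last coordinate lets a filter bank represent the effect of everything that happened before the block.

The layer runs one \emph{track} for each triple $(K,W,n)$ of powers of two with $2\le K<2T$, $W\le K$ and $n\le sN^6$. There are at most $N^3$ tracks. For a given track, a frequency $\omega\in\Omega_K$ is a \emph{hit} on the $K$-block $\cB$ if
\[
E_\cB(W,n,\omega)\ge18nqN .
\]
Let $c_b(\omega)$ be the number of hits of $\omega$ among the first $b$ blocks, with $c_0(\omega)=c_{-1}(\omega)=0$. Algorithm~\ref{alg:layer} describes the layer. In it, $\Pi$ is the Euclidean projection of $\Cx^p$ onto the real unit ball.

\begin{algorithm}[t]
\caption{One layer}
\label{alg:layer}
\begin{algorithmic}
\FOR{each track $(K,W,n)$, in parallel}
\FOR{each $K$-block $\cB_b$, $b=1,2,\dots$}
\STATE Use a frequency $\omega_b\in\Omega_K$, drawn afresh with probability proportional to $2^{c_{b-2}(\omega)}$
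\STATE Restart \eqref{eq:vaw} with the features of $(W,n,\omega_b)$; call $\Pi(v_t+\hat r_t)$ the \emph{probe}
\STATE Restart \textsc{Mix} on $v_t$ and the probe, with prior $(1-1/T,\,1/T)$; this is the forecast of the track
\STATE In the background, if $\cB_{b-1}$ and $\cB_{b+1}$ exist, score $\cB_{b-1}$ by Algorithm~\ref{alg:score} and draw $\omega_{b+1}$
\ENDFOR
\ENDFOR
\STATE \textbf{output in every round:} \textsc{Mix} of all tracks, with uniform prior and no restarts
\end{algorithmic}
\end{algorithm}

\subsection{The full algorithm}
\label{sec:stack}

We stack $sN^9$ layers that use independent randomness. The incoming forecast of the first layer is $0$. The incoming forecast of every other layer is the output of the layer below in the same round. The learner announces the output of the top layer.

\section{Consequences and optimality}
\label{sec:conseq}

\subsection{Kalman filters and ARMA predictors}

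A \emph{feedback predictor} of order $s$ has the form
\begin{equation}\label{eq:feedback}
h_0=0,\qquad h_{t+1}=\M Ah_t+\M Bu_t+\M B'y_t,\qquad y^*_t=\M Ch_t+\M Du_t .
\end{equation}
Its size is that of the system with input $(u_t,y_t)$. Steady-state Kalman filters have this form, with $\M A$ the closed-loop matrix, and so do the one-step predictors of ARMA models. As in \cite{HSZ17}, it is enough to bound the increments of the output.

\begin{corollary}\label{cor:kalman}
Suppose that $\|u_t\|\le1$ and $\|y_t-y_{t-1}\|\le1$, where $y_{-1}=0$. The bounds of Theorem~\ref{thm:main} hold against all feedback predictors of order $s$ and size at most $M$ for which $\M A$ has spectral radius at most $1$.
\end{corollary}

\begin{proof}
Run the algorithm with inputs $\frac12(u_t,y_{t-1}/T)$ and outputs $y_t-y_{t-1}$, and add $y_{t-1}$ to its forecast. With $h'_t=h_t-\M B'y_{t-1}$, equation \eqref{eq:feedback} becomes
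\[
h'_{t+1}=\M Ah'_t+\M Bu_t+\M A\M B'y_{t-1},\qquad y^*_t-y_{t-1}=\M Ch'_t+\M Du_t+(\M C\M B'-\M I)y_{t-1}.
\]
In the new inputs, this is a system of order $s$ and size at most $2M+2T(2M+\sqrt p)$. Using this size bound and the new input dimension changes $N$ and $m+p$ by constant factors only.
\end{proof}

\subsection{A lower bound}

A standard argument shows that the dependence of the regret on $s$ and $m$ cannot be improved.

\begin{proposition}
If $T\ge sm$ and $M\ge s\sqrt m$, every learner has expected regret at least $sm$ on some data sequence.
\end{proposition}

\begin{proof}
For $a=1,\dots,m$, let $u_{(a-1)s}$ be the standard basis vector $e_a$, and let all other inputs vanish. Let $y_t=\pm e_1$ with independent uniform signs for $t<sm$, and let $y_t=0$ afterwards. Every learner has expected loss at least $sm$. The impulse response given by $\M G_\tau e_a=y_{(a-1)s+\tau}$ for $\tau<s$, and by $\M G_\tau=0$ for $\tau\ge s$, has loss zero and size at most $s\sqrt m$. It has one nonzero output coordinate, so a shift register of order $s$ realizes it.
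\end{proof}

\section{Conclusion and Future Work}

Unknown phases force neither polynomial regret nor polynomial work per round. A learner can compete with every marginally stable system of a given order, with nearly optimal regret, in total time nearly linear in the horizon.

The result has three limitations. First, the data must not depend on the learner's random choices, and we do not know whether the same running time is possible against an adaptive adversary. Second, the outputs or their increments must be bounded, so the growing oscillations considered in \cite{PZ26} are not covered. Third, we count exact arithmetic operations, and the constants and powers of $N$ are large. We have run no experiments, and a practical version remains to be designed.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:partition}}

We use two classical facts. The first is a form of the Schwarz--Pick lemma: an analytic function $H$ with positive real part in the unit disc satisfies $|H'(z)|\le2\re H(z)/(1-|z|^2)$. Consequently, for $0<h\le1$,
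\begin{equation}\label{eq:harnack}
\ln|H|\ \text{ is }(4/h)\text{-Lipschitz on the disc }\{|z|\le e^{-h/2}\}.
\end{equation}
The second is the Hardy--Littlewood maximal theorem \cite[Chapter~1]{Duren70}: if $g$ is analytic on the closed unit disc, then the $L^2$ norm on the circle of $\sup_{0\le r<1}|g(r\,\cdot)|$ is at most an absolute constant times that of $g$.

\emph{Step 1: the switch.} On any ray in the right half-plane, $|e^{-\sqrt\xi-1/\sqrt\xi}|\le\exp(-(|\xi|^{1/2}+|\xi|^{-1/2})/\sqrt2)$. By Cauchy's theorem, $\Xi$ is analytic and the integral in \eqref{eq:Xi} along every full ray equals $Z$. Estimating the part of the ray before $\zeta$ and the part after $\zeta$ gives
\begin{equation}\label{eq:switch}
|\Xi(\zeta)|=O\big(e^{-1/(2\sqrt{|\zeta|})}\big),\qquad |1-\Xi(\zeta)|=O\big(e^{-\sqrt{|\zeta|}/2}\big).
\end{equation}
In particular $\Xi=O(1)$. Let $\alpha=16N^2/c_1$, where the absolute constant $c_1\in(0,1/100]$ is fixed in Step~2. For $0\le j\le N$ define
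\[
H_j(z)=2^{-j}H\big(e^{-2\cdot2^{-j}}z\big),\qquad \Phi_j=\Xi(\alpha H_j).
\]
By \eqref{eq:switch}, at any point where $\re H_j>0$,
\begin{equation}\label{eq:onoff}
|H_j|\ge c_1\ \Rightarrow\ |1-\Phi_j|\le\eps/2,\qquad\quad |H_j|\le\alpha^{-2}\ \Rightarrow\ |\Phi_j|\le\eps/2 .
\end{equation}
On the unit circle, $\re H_0\ge(1-e^{-2})/(1+e^{-2})\ge c_1$, and $|H_N|\le2^{-N}\cdot2s/(1-\rho)\le2^{-N}\cdot4sT\le\alpha^{-2}$. Hence the functions $\varphi_j=\Phi_j-\Phi_{j+1}$ satisfy
\begin{equation}\label{eq:telescope}
\Big|1-\sum_{j=0}^{N-1}\varphi_j\Big|\le\eps\qquad\text{on the unit circle.}
\end{equation}

\emph{Step 2: cells.} Fix $j<N$ and put $h=2^{-j}$. The function $\varphi_j$ is analytic and $O(1)$ on $\{|z|<e^h\}$. Cut the circle into $2^j$ closed arcs of length $2\pi h$, called \emph{cells}. The \emph{box} of a cell $Q$ is $\{r\zeta:\zeta\in Q,\ 1\le r\le e^{h/2}\}$. Its \emph{sector} is the same set with $0\le r\le e^{h/2}$.

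Call $Q$ \emph{resonant} if $|H_j|\ge1/100$ somewhere in its box. As $z$ ranges over the box, the points $e^{-2h}z$ and $e^{-h}z$ lie in a subset of $\{|z|\le e^{-h/2}\}$ of diameter $O(h)$. By \eqref{eq:harnack}, there is an absolute constant $c_1\in(0,1/100]$ such that $|H_j|,|H_{j+1}|\ge c_1$ throughout the box of a resonant cell. Therefore
\begin{equation}\label{eq:resonant}
|\varphi_j|\le\eps\quad\text{on the box of a resonant cell.}
\end{equation}

Call $Q$ \emph{marked} if $h|H(r\zeta)|\ge\alpha^{-2}$ for some $\zeta\in Q$ and some $0\le r\le e^{-h/2}$. On the sector of an unmarked cell we have $|H_j|,|H_{j+1}|\le\alpha^{-2}$. Therefore
\begin{equation}\label{eq:unmarked}
|\varphi_j|\le\eps\quad\text{on the sector of an unmarked cell.}
\end{equation}

\emph{Step 3: few cells are marked.} Let $\sigma=e^{-8\pi}/(\alpha^2h)$ and $g=H/(H+\sigma)$. By \eqref{eq:harnack}, every point $\zeta$ of a marked cell has $|H(r\zeta)|\ge\sigma$ for some $r<1$, and then $|g(r\zeta)|\ge1/2$. On the other hand,
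\[
\re g=\frac{|H|^2+\sigma\re H}{|H+\sigma|^2}\ge|g|^2,
\]
so the mean of $|g|^2$ on the circle is at most $g(0)\le s/\sigma$. By the maximal theorem, the marked cells cover an $O(s/\sigma)$ fraction of the circle. Each cell covers a fraction $h$. The number of marked cells is therefore $O(s\alpha^2)=O(sN^4)$.

\emph{Step 4: the partition.} For each $j<N$ and each maximal arc $I$ of consecutive marked cells, create one function $\chi_i=\varphi_j1_I$. The arc may be the whole circle. Let $\nu_i$ be the number of cells in $I$, and let $L_i=2N/h$. Property (b) follows from Step~3. Property (a) follows from \eqref{eq:telescope} and \eqref{eq:unmarked}, because $\varphi_j=O(1)$ and the arcs that belong to one $j$ are disjoint.

For (c) we must bound
\begin{equation}\label{eq:contour}
(\chi_i\M F)[\tau]=\frac1{2\pi\ii}\int_I\varphi_j(z)\M F(z)z^{-\tau-1}\,dz .
\end{equation}
Let $\tau<0$. The integrand is analytic on the closed unit disc, where $\|\M F\|\le M'$. If $I$ is the whole circle, the integral vanishes. Otherwise replace $I$ by the two radii through its endpoints. They lie in sectors of unmarked cells, so \eqref{eq:unmarked} bounds the norm of \eqref{eq:contour} by $\eps M'$.

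\emph{Step 5: $\M F$ is bounded on the box of a nonresonant cell.} Let $z$ lie in such a box and put $z'=e^{-2h}z$, so that $h\re H(z')<1/100$. For each $l$ we have $1-|\lambda_lz'|^2\ge1-e^{-3h}\ge0.9h$. Hence \eqref{eq:H} gives $|1-\lambda_lz'|\ge9h$. Since $|z-z'|\le4h$, it follows that
\[
|1-\lambda_lz|\ge\tfrac12|1-\lambda_lz'|>0 .
\]
So $\M F$ has no pole in the box. The function $\M P(z)/\prod_l(z-\bar\lambda_l)$ is analytic on $|z|\ge1$, including infinity, and has the same norm as $\M F$ on the circle. By the maximum principle its norm is at most $M'$. Using $|z|^2-1\le2h$ and $|z'|\le1$, we obtain
\[
\frac{\|\M F(z)\|^2}{M'^2}\le\prod_l\frac{|z-\bar\lambda_l|^2}{|1-\lambda_lz|^2}=\prod_l\Big(1+\frac{(|z|^2-1)(1-|\lambda_l|^2)}{|1-\lambda_lz|^2}\Big)\le e^{8h\re H(z')}\le4 .
\]

\emph{Step 6: large lags.} Let $\tau\ge L_i$. By \eqref{eq:resonant}, the resonant cells of $I$ contribute at most $\eps M'$ to \eqref{eq:contour}. Group the other cells of $I$ into maximal arcs. By Step~5, we may push each of these arcs out to the circle $|z|=e^{h/2}$. This creates two radial sides, unless the arc is the whole circle.

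On the outer arcs $|z|^{-\tau}\le e^{-N}=\eps$, so together they contribute $O(\eps M')$. Each radial side lies in the box of a nonresonant cell, so $\|\M F\|\le2M'$ on it. It also lies in the box of the neighbouring cell, which is resonant or unmarked, so $|\varphi_j|\le\eps$ on it. There are at most $2/h$ sides, each of length at most $h$. They too contribute $O(\eps M')$, which proves (c). \qed

\subsection{The guarantee for one layer}

Fix the data and the incoming forecast $v$ of a layer. Then $\|r_t\|\le2$ and $\|x_t\|^2\le3$. We say that a forecast \emph{saves} an amount $a$ on a set of rounds if its loss there is at most the loss of $v$ minus $a$.

\begin{lemma}\label{lem:probe}
On a block $\cB$, the probe with parameters $(W,n,\omega)$ saves $E_\cB(W,n,\omega)-8nqN$.
\end{lemma}

\begin{proof}
This is the bound of \cite{Vovk01,AW01}. We include the calculation for complex features and vector targets. Put $E_t=\Tr(\M S_t\M V_t^{-1}\M S_t^\dagger)$ and $\mu_t=\phi_t^\dagger\M V_t^{-1}\phi_t$. The Sherman--Morrison formula gives $\M V_{t-1}^{-1}\succeq\M V_t^{-1}+\M V_t^{-1}\phi_t\phi_t^\dagger\M V_t^{-1}$. Expanding $\M S_t=\M S_{t-1}+r_t\phi_t^\dagger$, we get
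\[
E_t\le E_{t-1}-\|\hat r_t\|^2+2\re\langle r_t,\hat r_t\rangle+\|r_t\|^2\mu_t .
\]
Summing over the block gives $E_\cB(W,n,\omega)\le\Gamma_\cB(\hat r)+4\sum_t\mu_t$. Next, $\mu_t=1-\det\M V_{t-1}/\det\M V_t\le\ln(\det\M V_t/\det\M V_{t-1})$, and $\|\phi_t\|^2\le3T$ by Bessel's inequality. Hence $\sum_t\mu_t\le nq\ln(1+3T^2/\eps)\le2nqN$. Finally, the projection $\Pi$ does not increase the distance to $y_t$.
\end{proof}

\begin{lemma}\label{lem:hedge}
Fix a track. Let $c^*$ be the largest total number of hits of any one frequency, and let $X$ be the number of blocks $\cB_b$ on which $\omega_b$ is a hit. With probability at least $1-e^{-N/2}$,
\begin{equation}\label{eq:lucky}
X\ge c^*/5-N .
\end{equation}
\end{lemma}

\begin{proof}
The scores depend only on $u$, $y$ and $v$. Hence the sampling distributions are fixed, and $X$ is a sum of independent indicators. Denote their means by $p_b$. Let $Z_b=\sum_\omega2^{c_b(\omega)}$. Since $c_{b-1}(\omega)\le c_{b-2}(\omega)+1$ and $Z_{b-1}\ge Z_{b-2}$,
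\[
\frac{Z_b}{Z_{b-1}}=1+\sum_{\omega\text{ a hit on }\cB_b}\frac{2^{c_{b-1}(\omega)}}{Z_{b-1}}\le1+2p_b .
\]
Thus $2^{c^*}\le K\exp(2\sum_bp_b)$. Also $\mathbb E\,e^{-X}\le\exp(-(1-1/e)\sum_bp_b)$. By Markov's inequality, with probability at least $1-e^{-N/2}$,
\[
X\ge(1-1/e)\,\frac{c^*\ln2-\ln K}2-\frac N2\ge\frac{c^*}5-N. \qedhere
\]
\end{proof}

\begin{definition}[Simple correction]
Let $n\le sN^6$ be a power of two. A sequence $f$ is \emph{$n$-simple} if for every block length $K\ge2$ there are a power of two $W\le K$ and a frequency $\omega\in\Omega_K$ such that
\[
E_\cB(W,n,\omega)\ge\Gamma_\cB(f)-1\qquad\text{for all $K$-blocks }\cB .
\]
\end{definition}

\begin{lemma}\label{lem:layer}
Suppose that \eqref{eq:lucky} holds for every track of the layer. Then, for every $n$-simple $f$, the output of the layer saves $\Gamma(f)/N-O(nqN^2)$ over the whole horizon.
\end{lemma}

\begin{proof}
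The blocks of all lengths form a tree in which each node has at most two children. Call a block \emph{rich} if $\Gamma_\cB(f)\ge19nqN$, and let $R$ be the number of rich nodes. A single round is never rich, because its gain is at most $\|r_t\|^2\le4$. Start at the root and keep splitting blocks as long as they are rich. This partitions the rounds into at most $R+1$ blocks, none of which is rich. The gain is additive, so
\[
\Gamma(f)\le19nqN(R+1).
\]
There are $\lceil\log_2T\rceil\le N/11$ block lengths $K\ge2$. For one of them, at least $11R/N$ of the $K$-blocks are rich. Take the $W$ and $\omega$ that simplicity provides for this $K$. In the track $(K,W,n)$, this $\omega$ is a hit on every rich $K$-block. So $c^*\ge11R/N$.

Now consider the forecast of this track. If $\omega_b$ is a hit on $\cB_b$, then by Lemma~\ref{lem:probe} and \eqref{eq:mix} the track saves $10nqN-8\ln T\ge9nqN$ on $\cB_b$. On any other block, \eqref{eq:mix} shows that its loss exceeds that of $v$ by at most $-8\ln(1-1/T)\le16/T$. Mixing the tracks costs at most $8\ln N^3$. Altogether the layer saves
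\[
9nqN\Big(\frac{11R}{5N}-N\Big)-16-24\ln N\ \ge\ 19nqR-O(nqN^2)\ \ge\ \frac{\Gamma(f)}N-O(nqN^2). \qedhere
\]
\end{proof}

\subsection{Splitting the excess loss into simple corrections}

\begin{lemma}\label{lem:decomp}
Fix a system in $\cL(s,M)$. There are an integer $1\le k=O(sN^5)$, a number $1\le\beta=O(N)$, and powers of two $n_1,\dots,n_k\le sN^6$ with $\sum_in_i=O(sN^6)$, for which the following holds. For all data and every incoming forecast $v$, there are sequences $f^1,\dots,f^k$ such that $f^i$ is $n_i$-simple and
\[
\sum_{i=1}^k\Gamma(f^i)\ge\frac{\Delta-1}\beta,\qquad\text{where }\Delta=\|y-v\|^2-\|y-y^*\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_s$ be the eigenvalues of $\rho\M A$, and take $\chi_i,\nu_i,L_i$ from Lemma~\ref{lem:partition}. Let $n_i$ be the least power of two that is at least $80N\nu_i$, and let $\beta=\max\{1,\,e^2\,\mathrm{ess\,sup}\sum_i|\chi_i|^2\}$. The stated bounds on $k$, $\beta$ and $n_i$ follow from parts (a) and (b).

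The $p\times(m+p)$ matrix function
\[
\M F(z)=\big(\M G(\rho z),\ -\M I\big)
\]
has the form required in part (c), and $\sum_\tau\|\M F[\tau]\|\le M':=M+\sqrt p$. Part (c) also applies to the constant function $1$.

\emph{Step 1: the corrections.} Put $d=y^*-v$, so that $\Delta=2\langle r,d\rangle-\|d\|^2$. Let $g_t=\rho^t(u_t,v_t)$ for $0\le t<T$, and let $g_t=0$ for all other integers $t$. Let $\eta_t=\sum_\tau\M F[\tau]g_{t-\tau}$. Then $\eta_t=0$ for $t<0$, $\eta_t=\rho^td_t$ for $0\le t<T$, and $\sum_t\|\eta_t\|\le2M'T$. Define
\begin{equation}\label{eq:pieces}
d^i_t=\rho^{-t}\sum_{t'=0}^{T-1}\chi_i[t-t']\,\eta_{t'}\quad(0\le t<T),\qquad f^i=d^i/\beta .
\end{equation}
On the horizon, $1\le\rho^{-t}\le e$. So Parseval's identity and part (a) give
\[
\sum_i\|d^i\|^2\le\beta\|d\|^2,\qquad \Big\|d-\sum_id^i\Big\|\le e(N+2)\eps\|d\|.
\]
We have $\|r\|\le2\sqrt T$ and $\|d\|=O(M'T)$. Hence $\|r\|\cdot\|d-\sum_id^i\|$ is negligible, and
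\[
\sum_i\Gamma(f^i)=\frac2\beta\re\Big\langle r,\sum_id^i\Big\rangle-\frac1{\beta^2}\sum_i\|d^i\|^2\ge\frac{2\langle r,d\rangle-1-\|d\|^2}\beta=\frac{\Delta-1}\beta .
\]
It remains to show that $f^i$ is $n_i$-simple.

\emph{Step 2: each correction is a causal filter on every block.} By part (c) for the constant function, extending the sum in \eqref{eq:pieces} to all $t'$ changes $d^i_t$ negligibly, since the added terms have $t-t'<0$. The extended expression equals
\[
\rho^{-t}\sum_{t'}(\chi_i\M F)[t-t']\,g_{t'} .
\]
By part (c) again, the terms with $t'>t$ have a negligible sum.

Fix a $K$-block $\cB$ with first round $t_0$. We assign the terms with $t'<t_0$ to the last coordinate of $x$. To do this, define a $p\times q$ matrix function on the circle by
\[
\M R(z)=\chi_i(z)\M F(z)\Big(\M I_{m+p},\ \ \rho^{-t_0}\sum_{t'<t_0}g_{t'}z^{t'-t_0}\Big).
\]
The last column of $\M R[\tau]$ is $\rho^{-t_0}\sum_{t'<t_0}(\chi_i\M F)[\tau+t_0-t']g_{t'}$. Hence, for $t\in\cB$ and up to a negligible error,
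\begin{equation}\label{eq:blockfilter}
d^i_t=\sum_{\tau=0}^{K-1}\rho^{-\tau}\M R[\tau]\,x_{t-\tau}.
\end{equation}
The function $\M R$ vanishes outside the arc of part (b), and its norm is $O(\sqrt NM'T)$. By part (c), $\M R[\tau]$ is negligible for $\tau\ge L_i$. So we may restrict the sum in \eqref{eq:blockfilter} to $\tau<W$, where $W=\min(K,L_i)$.

\emph{Step 3: the filter belongs to one bank.} Represent the arc by an interval of angles, and let $\omega$ be a multiple of $2\pi/K$ nearest to its midpoint. Neither $W$ nor $\omega$ depends on which $K$-block we chose. For $\theta$ in the interval and $0\le\tau<W$,
\[
|\theta-\omega|\,\tau\le\Big(\frac{2\pi N\nu_i}{L_i}+\frac\pi K\Big)W\le10N\nu_i\le\frac{n_i}8 .
\]
The Taylor polynomial of degree $n_i-1$ therefore approximates $e^{-\ii(\theta-\omega)\tau}$ with error at most $(n_i/8)^{n_i}/n_i!\le(e/8)^{n_i}\le\eps$. Substitute it in
\[
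\M R[\tau]=e^{-\ii\omega\tau}\,\frac1{2\pi}\int\M R(e^{\ii\theta})\,e^{-\ii(\theta-\omega)\tau}\,d\theta .
\]
This gives a matrix polynomial $\M P$ of degree less than $n_i$ such that $\M R[\tau]-e^{-\ii\omega\tau}\M P(\tau)$ is negligible for $0\le\tau<W$. The lags are integers, so we may reduce $\omega$ modulo $2\pi$ to an element of $\Omega_K$.

By \eqref{eq:span} and \eqref{eq:blockfilter}, there is a matrix $\M\Theta$ with $\|\M\Theta\|^2=O(NM'^2T^3)$ for which $f^i_t-\M\Theta\phi_t$ is negligible for all $t\in\cB$. Here $\phi_t$ are the features of $(W,n_i,\omega)$. The norms of $r$ and $f^i$ are polynomially bounded. So both $\eps\|\M\Theta\|^2$ and $|\Gamma_\cB(\M\Theta\phi)-\Gamma_\cB(f^i)|$ are negligible. Using this $\M\Theta$ in \eqref{eq:score} gives $E_\cB(W,n_i,\omega)\ge\Gamma_\cB(f^i)-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Regret.} The incoming forecast of a layer is determined by the data and by the random choices of the layers below it. We may therefore condition on those choices and apply Lemma~\ref{lem:hedge}. There are at most $sN^{12}$ tracks in all layers together, and $sN^{12}e^{-N/2}\le\delta$. So with probability at least $1-\delta$, inequality \eqref{eq:lucky} holds for all of them. We work on this event, which does not refer to any comparator.

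Fix a system in $\cL(s,M)$, and take $k,\beta,n_i$ from Lemma~\ref{lem:decomp}. Let $\Delta_\ell$ be the loss of layer $\ell$ minus the loss of this system, where layer $0$ predicts $0$. Then $\Delta_0\le T$. Apply Lemma~\ref{lem:decomp} to the incoming forecast of layer $\ell$. By Lemma~\ref{lem:layer}, for each $i$,
\[
\Delta_{\ell-1}-\Delta_\ell\ge\Gamma(f^i)/N-O(n_iqN^2).
\]
Averaging over $i$ gives
\[
\Delta_{\ell-1}-\Delta_\ell\ge\frac{\Delta_{\ell-1}-\Delta^*}{k\beta N},\qquad \Delta^*=1+O\Big(\beta qN^3\sum_in_i\Big)=O(sqN^{10}),
\]
where $\Delta^*>0$ does not depend on $\ell$. Equivalently, $\Delta_\ell-\Delta^*\le(1-\frac1{k\beta N})(\Delta_{\ell-1}-\Delta^*)$. It follows that
\[
\Delta_\ell\le\Delta^*+Te^{-\ell/(k\beta N)} .
\]
We have $k\beta N\ln T=O(sN^8)$, which is at most $sN^9$ when $c_0$ is large. So the top layer has $\Delta_\ell\le\Delta^*+1$. This holds for every system in $\cL(s,M)$, which proves the regret bound.

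\emph{Running time.} The set-up computes $w(0),\dots,w(W)$ and $\M Z_0$ for every pair $(W,n)$, at a cost of $O(Wn^2)$ per pair. It also computes the roots of unity and clears the counters. The total is $\tilde O(s^2T)$.

Consider a track $(K,W,n)$. By \eqref{eq:recursion} and \eqref{eq:vaw}, its probe takes $O((nq)^3)$ operations per round. By Lemma~\ref{lem:fft}, scoring a block, updating the counters and drawing a frequency take $O((nq)^3K\log K)$ operations. The data of $\cB_{b-1}$ are available when $\cB_b$ begins, and the result is not needed until $\cB_{b+1}$ begins. We spread this work evenly over the $K$ rounds of $\cB_b$. Each track thus uses $O((nq)^3N)$ operations in every round. There are at most $sN^{12}$ tracks, each with $n\le sN^6$. Hence every round takes $\tilde O(s^4(m+p)^3)$ operations. \qed

\end{document}
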